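# Three safe winners make weighted elections hard to manipulate optimally under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

With three or more possible winners, every nondictatorial deterministic voting protocol can be manipulated. Results saying that manipulation is computationally hard have been far less general. Conitzer, Lang and Sandholm asked how many candidates hardness requires. For fully informed weighted coalitions, their answer was 3, 4, 7 or never, depending on the protocol. We ask the same question for a single voter who has independent probabilistic beliefs about the other voters, whose weights are given in binary. Consider any anonymous polynomial-time protocol, deterministic or randomized, with a fixed number of candidates. Suppose that three candidates can each win *safely*, that is, with certainty throughout some open set of vote shares. We prove that finding an exactly optimal vote is then NP-hard under randomized Turing reductions. No linearity, monotonicity, neutrality or homogeneity is assumed. For homogeneous protocols that are constant on some open set of vote shares, we also obtain a dichotomy for each fixed utility function: on elections in which every ranking is sure to occur, either one ballot is always optimal, or finding an optimal ballot is NP-hard in the same sense.

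## 1 Introduction

Agents who disagree about a joint decision can settle it by voting, but they need not vote sincerely. By the Gibbard–Satterthwaite theorem [11, 21], every nondictatorial deterministic protocol with three possible winners sometimes rewards a lie. Bartholdi, Tovey and Trick [2] and Bartholdi and Orlin [1] proposed computational complexity as a remedy: a voter may be unable to work out which lie to tell.

Most elections have few candidates, so it matters how many this remedy needs. Building on [5], Conitzer, Lang and Sandholm [4] determined the number for nine protocols, when a weighted coalition knows all other votes and wants a given candidate to win. Plurality and the regular cup never become hard. The others become hard at 3, 4 or 7 candidates. Hemaspaandra and Hemaspaandra [13] extended the classification to all scoring protocols.

One reason given in [4] for studying coalitions is that the results carry over to an individual who is uncertain about the other votes. That transfer, proved in [5], has two limits. It applies only to protocols whose coalition problem is hard. It also concerns whether a candidate's winning probability can exceed a given threshold, and its manipulator has weight zero. Every ballot is optimal for such a manipulator, so the transfer does not tell us whether it is hard to *choose a vote*.

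Later work on uncertainty has treated particular protocols and families. It has studied the evaluation of winning probabilities [12, 15], and manipulation when the other votes are known as partial orders [7, 8]. The hardness results for partial orders use unboundedly many candidates, and plurality and veto remain easy. The preround construction of [6] applies to many protocols, but it alters them and also needs unboundedly many candidates.

We prove a hardness theorem whose hypothesis is close to that of Gibbard and Satterthwaite. It concerns anonymous polynomial-time protocols, a fixed number of candidates, weights in binary, and one manipulator with independent beliefs. Hardness is under randomized Turing reductions.

- If three candidates can each win safely, finding an optimal vote is NP-hard (Theorem 2). This covers all nine protocols of [4] and all nonconstant scoring protocols. It also covers every protocol in our model that elects Condorcet winners, or that merely respects a nearly unanimous electorate.
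- If the protocol is homogeneous and constant on some open set of vote shares, every fixed utility function gives either a trivial or an NP-hard problem, on elections in which every ranking is sure to occur (Theorem 3).
- If a three-candidate protocol is neutral and monotone and has a safe winner, it is NP-hard even to decide whether any lie beats the sincere vote (Theorem 4).

For one explicit protocol, it is natural to put a subset-sum instance on a linear boundary between two winners, as is done for pivotality in weighted majority games [20]. Our hypotheses supply no such boundary. Outside a few small regions, the protocol may behave like a hash function.

The proof therefore takes a different route. The expected gain from changing one's ballot is a polynomial in the beliefs, and we choose the weights so that this polynomial is irreducible. Irreducibility lets us recover its values from an oracle that only names optimal ballots. This step adapts Kaltofen and Trager's method for separating numerators from denominators [16]. We then encode MAX CUT in the modulus of a polynomial on the unit circle, an idea due to Plaisted [19]. Finally, Jensen's formula shows that the protocol cannot hide the encoded answer. Lower bounds of this last kind are familiar for polynomials with bounded coefficients [3].

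Like the results of [4], ours are worst-case and need large weights. They also concern exact optimality, since sampling finds a vote that is optimal up to a small additive error.

Section 2 defines the protocols and Section 3 the manipulation problems. Section 4 proves the hardness results and then the easiness results. Section 5 concludes.

## 2 Voting protocols

Fix $m$ candidates. Let $\mathcal R$ be the set of the $q=m!$ rankings, also called *ballots*. A voter of weight $w$ counts as $w$ voters. A *tally* $x\in\mathbb N^{\mathcal R}$ records the weight cast for each ballot, and $|x|$ is its total weight. We write $[R]$ for the tally of a single vote $R$. Distances are measured in the maximum norm.

A *voting protocol* $f$ maps each nonzero tally to a lottery over the candidates. All our protocols are thus anonymous. We call $f$ *polynomial-time* if there are positive integers $Z(N)$ such that $Z(|x|)f(x)$ is an integer vector, and both $Z(|x|)$ and $f(x)$ can be computed in time polynomial in $\log|x|$. For deterministic protocols we can take $Z=1$.

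**Definition 1** *A* plateau *of $f$ consists of a probability vector $\pi$ on $\mathcal R$ and an $\varepsilon>0$ such that $f$ takes one and the same value on all sufficiently large tallies $x$ with $\|x/|x|-\pi\|\le\varepsilon$. A candidate is a* safe winner *if it wins with probability 1 on some plateau.*

The nine protocols of [4] are as follows.

- *Scoring protocols* award points by position. Plurality uses the vector $(1,0,\dots,0)$, veto uses $(1,\dots,1,0)$, and Borda uses $(m-1,\dots,0)$.
- *Copeland* maximizes pairwise wins minus pairwise losses. *Maximin* maximizes the worst pairwise result.
- *STV* repeatedly removes the plurality loser. *Plurality with runoff* holds a pairwise election between the two plurality leaders.
- The *regular cup* is a balanced knockout tournament with a fixed seeding. In the *randomized cup*, the seeding is drawn uniformly after the vote.

In each of them, every candidate $c$ is a safe winner, however ties are broken. For a nonconstant scoring vector, let $\pi$ be uniform on the ballots that rank $c$ first. For the other protocols, and for any protocol that elects Condorcet winners, concentrate $\pi$ on one such ballot.

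Some results use further properties. A protocol is *homogeneous* if $f(tx)=f(x)$ for all positive integers $t$. It is *neutral* if it commutes with renaming the candidates. It is *monotone* if moving a candidate up one place in one vote never lowers that candidate's winning probability.

## 3 Manipulating an election

Three choices determine our problem.

1) *Who manipulates?* A single voter of weight 1. The other voters have positive integer weights, written in binary.

2) *What does the manipulator know?* For each other voter it has a rational probability distribution on $\mathcal R$. The votes are independent.

3) *What does the manipulator want?* It maximizes the expectation of a utility function $u\in\mathbb Q^m$. A ballot $R$ is *optimal* if it maximizes $\mathbb E[u\cdot f(x+[R])]$, where $x$ is the tally of the others. The *constructive* goal gives utility 1 to a candidate $p$ and 0 to the rest. The *destructive* goal gives utility 0 to $p$ and 1 to the rest.

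**Definition 2** OPTIMAL VOTE. *Given the weights, the distributions and $u$, output any optimal ballot.*

**Definition 3** BENEFICIAL MANIPULATION. *Given the same data, where $u$ has distinct entries, decide whether some ballot has strictly higher expected utility than the sincere ballot, which ranks the candidates by $u$.*

An instance is *full* if every ballot is cast with probability 1 by at least one voter. A tally is *full* if all its entries are positive.

In our results, *NP-hard* means that every language in NP can be decided in randomized polynomial time, with one-sided error, using any oracle that solves the problem. A polynomial-time algorithm for the problem would then give NP = RP.

## 4 Complexity of manipulation

We need one result from social choice theory, the version of the Gibbard–Satterthwaite theorem for lotteries.

**Theorem 1 (Hylland [14]; see [9])** *Suppose finitely many voters each report a utility function, with a unique favorite, on a finite set of at least three outcomes. Let a mechanism map the reports to a lottery. Suppose that truthful reporting always maximizes expected utility, and that a unanimous favorite is chosen with probability 1. Then the mechanism is a random dictatorship: it draws a voter from a fixed distribution and chooses that voter's favorite.*

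We also use two standard facts.

- *The Schwartz–Zippel lemma* [22, 23]. A nonzero polynomial of degree $d$ vanishes at a uniformly random point of a grid with $s$ values per coordinate with probability at most $d/s$.
- *A consequence of Jensen's formula.* For a polynomial $G$ with $G(0)\ne0$, the mean of $\ln|G|$ on any circle centered at 0 is at least $\ln|G(0)|$.

### 4.1 Hardness results

We reduce from the following NP-complete problem [10].

**Definition 4** MAX CUT. *Given a graph with vertices $1,\dots,\nu$ and edge set $E$, and an integer $\gamma$ with $1\le\gamma\le|E|$, decide whether some cut contains at least $\gamma$ edges.*

Sections 4.1.1–4.1.3 give one general reduction. Section 4.1.4 derives the theorems from it.

#### 4.1.1 The election and its gain polynomials

Let $f$ be a polynomial-time protocol with a plateau $(\pi,\varepsilon)$. By moving $\pi$ slightly and shrinking $\varepsilon$, we may assume that all entries of $\pi$ are positive. Let $J=q^2$, and let $k$ be a sufficiently large constant integer. The size parameter $\nu$ is also assumed to be large, and we put $W=2^{\nu^2}$.

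The total weight, including the manipulator, will be $kW$. For $0\le j\le J$, let
$$\Sigma_j=\{x\in\mathbb N^{\mathcal R}:\ |x|=kW-1,\ \ x_R\ge jW\text{ for all }R\}.$$
Through Section 4.1.3 we assume the following.

> **Witness condition.** From $\nu$ one can compute, deterministically and in time polynomial in $\nu$, an integer utility function $u$ and, for each ballot $R$, a tally $y^R\in\Sigma_J$ against which $R$ is not optimal.

A *gain* is an integer-valued function on $\Sigma_0$ of the form
$$D_{R'R}(x)=Z(kW)\;u\cdot\bigl(f(x+[R'])-f(x+[R])\bigr).$$
All gains are bounded in absolute value by $\Gamma=2Z(kW)\|u\|$, a number with polynomially many bits.

Round $(kW-1)\pi$ to a tally $x^\circ$ of total weight $kW-1$. Since $k$ is large, $x^\circ\in\Sigma_J$, and the plateau ensures that
$$\text{every gain vanishes within distance }qW\text{ of }x^\circ.\tag{1}$$

For each unordered pair of ballots, there is at most one $j$ such that their gain vanishes on $\Sigma_{j+1}$ but not on $\Sigma_j$. There are fewer than $J-1$ pairs. We can therefore fix $j\in\{1,\dots,J-1\}$ such that
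$$\text{every gain that vanishes on }\Sigma_{j+1}\text{ vanishes on }\Sigma_j.\tag{2}$$
From now on, a gain is *nonzero* if it does not vanish identically on $\Sigma_j$. Two ballots are *equivalent* if their gain does vanish there. Both $j$ and this equivalence depend only on $\nu$.

The election contains, for each ballot, one voter of weight $jW$ who is certain to cast it. All our instances are therefore full. The remaining $n$ nonmanipulators are called *free*, and they are of three kinds.

- The *ladder* has $q+1$ voters of each weight $1,2,4,\dots,W/2$.
- The *probes* are polynomially many voters of total weight $L\le W/(4q)$. They are specified in Section 4.1.3.
- The *fillers* are at most $k$ voters, each of weight at most $W$. They bring the nonmanipulators' total weight to $kW-1$.

**Lemma 1** *Consider a set of voters with weights at most $W$ that includes $q-1$ voters of each weight $1,2,4,\dots,W/2$. These voters can produce every tally of their total weight, and suitable votes can be found in polynomial time.*

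**Proof.** Assign the voters in order of nonincreasing weight. When a voter of weight $w$ is reached, $q-1$ voters of each power-of-two weight below $w$ are still unassigned. The unfilled demand thus totals at least $w+(q-1)(w-1)>q(w-1)$. So some ballot has unfilled demand at least $w$, and we assign the voter to it. ∎

For an assignment $v\in\mathcal R^n$ of ballots to the free voters, let $x(v)$ be the tally of all nonmanipulators. By Lemma 1, $x(v)$ ranges over all of $\Sigma_j$. Give free voter $i$ a block of variables $\mu_i=(\mu_{i,R})_{R\in\mathcal R}$, and define
$$P_D(\mu)=\sum_{v\in\mathcal R^n}D(x(v))\prod_{i=1}^n\mu_{i,v_i}.$$
We regard a point $\mu$ with positive coordinates as a belief, by normalizing each block. Then $P_D(\mu)$ is a positive multiple of the expected gain.

**Lemma 2** *If $D$ is a nonzero gain, then $P_D$ is irreducible over $\mathbb Q$.*

**Proof.** Suppose $P_D$ is a product of two nonconstant polynomials. Since $P_D$ is homogeneous of degree 1 in each block, each factor is homogeneous of degree 0 or 1 in each block. The factors thus split the free voters into nonempty sets $A$ and $B$, and $D(x(v))$ is a function of the votes in $A$ times a function of the votes in $B$. Consequently, if two assignments have nonzero gain, so does the assignment that follows one of them on $A$ and the other on $B$.

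Call two disjoint sets $I_1,I_2$ of free voters an *exchange* if they have the same total weight, this weight is at most $W$, and together they use at most two ladder voters of each weight. Writing $w(\cdot)$ for total weight, we claim that some exchange has
$$\theta:=w(I_1\cap A)-w(I_2\cap A)\ne0.$$
Suppose not. Any two voters of weight 1 form an exchange, so all voters of weight 1 are on the same side of the split. A voter of weight $w>1$ forms an exchange with strictly lighter ladder voters: take the binary expansion of $w-1$ and one more voter of weight 1. By induction on weight, all free voters are on the same side, which is false. This proves the claim, and we may assume $0<\theta\le W$.

Let $x\in\Sigma_{j+1}$ satisfy $D(x)\ne0$, and let $S\ne S'$ be ballots. Apply Lemma 1 to the free voters outside the exchange. It gives an assignment $v$ with tally $x$ in which $I_1$ votes $S'$ and $I_2$ votes $S$. Swapping the votes of $I_1$ and $I_2$ gives an assignment $v'$ with the same tally. Following $v'$ on $A$ and $v$ on $B$ shows that
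$$D\bigl(x+\theta([S]-[S'])\bigr)\ne0.$$

By (2), some $x\in\Sigma_{j+1}$ has $D(x)\ne0$. Starting there, repeat this step as long as there are ballots with $x_S\le x^\circ_S-\theta$ and $x_{S'}\ge x^\circ_{S'}+\theta$. Each step stays in $\Sigma_{j+1}$ and reduces $\sum_R|x_R-x^\circ_R|$. At the end, either all entries of $x-x^\circ$ are below $\theta$ or all are above $-\theta$. They sum to zero, so $\|x-x^\circ\|\le q\theta\le qW$. This contradicts (1). ∎

We also need a line on which a run of zero gains is followed by a nonzero gain.

**Lemma 3** *Let $D$ be a nonzero gain. There are ballots $S\ne S'$ and a tally $x^*\in\Sigma_j$, with all entries at least $jW+3W/4$, such that for $\delta=[S]-[S']$,*
$$D(x^*)\ne0\qquad\text{and}\qquad D(x^*-s\delta)=0\quad(1\le s\le L).$$

**Proof.** Take $x\in\Sigma_{j+1}$ with $D(x)\ne0$. Connect $x^\circ=x^0,x^1,\dots,x^r=x$ as follows. Each step moves weight from a coordinate above its final value to one below its final value, until one of the two is correct. Then $r\le q-1$, and the whole path lies in $\Sigma_{j+1}$.

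Let $B_i$ be the set of tallies in $\Sigma_j$ within distance $(q-i)L$ of $x^i$. By (1), $D$ vanishes on $B_0$, and it does not vanish on $B_r$. So for some $i$ it vanishes on $B_i$, while $D(x^{i+1}+d)\ne0$ for some $d$ with $\|d\|\le(q-i-1)L$.

Write $x^{i+1}-x^i=t\delta$ with $t>0$ and $\delta=[S]-[S']$. Let $x^*$ be the first of the tallies $x^i+d+s\delta$, for $s=0,\dots,t$, at which $D$ is nonzero. Those with $s\le L$ lie in $B_i$, so at least $L$ zeros precede $x^*$. The bound on the entries follows from $\|d\|\le qL\le W/4$. ∎

#### 4.1.2 From optimal votes to values of a gain polynomial

**Lemma 4** *Suppose that $j$ and the equivalence of ballots are known, and that one of the following holds.*

*(a) We have an oracle for* OPTIMAL VOTE.

*(b) We have an oracle for* BENEFICIAL MANIPULATION, *and $u$ has distinct entries. Moreover, when all free voters vote uniformly at random, the sincere ballot is strictly better than every ballot not equivalent to it.*

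*Then we can set up a procedure that evaluates $P_D/\kappa$ exactly at any complex point with rational real and imaginary parts. Here $D$ is some nonzero gain and $\kappa$ is some integer with $1\le|\kappa|\le\Gamma$, both fixed by the setup. The setup and each evaluation take randomized polynomial time, and fail with probability at most $n^{O(1)}2^{-n}$.*

**Proof.** *Step 1: two beliefs.* Let $\Omega=\{1,\dots,2^n\}^{nq}$ and $H=4n\Gamma(2q)^n$. For any gain polynomial $P$, any $0/1$ point $b$ and any $\xi\in\Omega$,
$$|P(Hb+\xi)-H^nP(b)|\le\Gamma q^n\bigl((H+2^n)^n-H^n\bigr)<H^n.$$
So if the integer $P(b)$ is nonzero, $P$ has the same sign throughout $Hb+\Omega$.

Draw $\xi^-$ and $\xi^+$ independently and uniformly from $\Omega$. In case (a), put $\mu^-=\xi^-$, and let $R$ be the oracle's answer at $\mu^-$. In case (b), put $\mu^-=H\mathbf 1+\xi^-$, where $\mathbf 1$ is the all-ones point, and let $R$ be the sincere ballot. Let $b^R$ be the $0/1$ point of the assignment with tally $y^R$ given by Lemma 1, and put $\mu^+=Hb^R+\xi^+$. In both cases, $R$ is optimal at $\mu^-$ and is not optimal at $\mu^+$.

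Let $P_1,P_2,\dots$ be the polynomials of the nonzero gains $D_{R'R}$. The oracle gives us a *test* that says yes when all $P_\alpha$ are negative, and no when some $P_\alpha$ is positive. In case (a), the test asks whether the oracle's answer is equivalent to $R$. In case (b), it asks whether the sincere ballot is optimal. Its answer in other situations will not matter.

*Step 2: general position.* Fix a free voter $i$. For a new block of variables $o$, let $P^o_\alpha(\mu)$ be $P_\alpha(\mu)$ with block $i$ replaced by $o$. Introduce a direction $d$ and a scalar $s$ as further variables.

The substitution $\mu\mapsto\mu+sd$ is an automorphism of $\mathbb Q[o,\mu,d,s]$. By Lemma 2, both $P_\alpha(\mu+sd)$ and $P^o_\alpha(\mu+sd)$ are therefore irreducible in this ring. They are not scalar multiples of each other, because only the second involves $o$. By Gauss's lemma, their resultant in $s$ is a nonzero polynomial $\mathrm{Res}_\alpha(o,\mu,d)$. Its degree is $O(n^2)$.

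Consider the following polynomials in $(o,\mu)$:
$$P_\alpha,\qquad P^o_\alpha,\qquad P_\alpha P^o_{\alpha'}-P_{\alpha'}P^o_\alpha.\tag{3}$$
Add to this list one nonzero coefficient of each $\mathrm{Res}_\alpha$, viewed as a polynomial in $d$.

Let $\mu^{(i)}$ agree with $\mu^+$ on blocks $1,\dots,i$ and with $\mu^-$ on the others. For each fixed $R$ and $i$, the pair $(\mu^-_i,\mu^{(i)})$ is uniform on a grid with $2^n$ values per coordinate. Apply the Schwartz–Zippel lemma, with a union bound over all $R$ and $i$. Except with the stated probability, every listed polynomial that is not identically zero is nonzero at the corresponding pair. Assume this from now on.

In particular, no $P_\alpha$ vanishes at any of $\mu^{(0)},\dots,\mu^{(n)}$. The test thus finds an $i$ such that $R$ is optimal at $\mu^{(i-1)}$ but not at $\mu^{(i)}$. Fix this $i$, and set $o=\mu^-_i$ and $\bar\mu=\mu^{(i)}$. All $P^o_\alpha(\bar\mu)$ are negative, and some $P_\alpha(\bar\mu)$ is positive. Define
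$$Q_\alpha(\mu)=-P_\alpha(\mu)/P^o_\alpha(\mu).$$
Number the polynomials so that $Q_1(\bar\mu)$ is largest, and let $D$ be the gain with $P_D=P_1$. The algorithm does not need to know which gain this is.

*Step 3: computing the quotient on a line.* Let $d$ be a rational direction. The polynomials in (3) that are not identically zero take nonzero integer values at $(o,\bar\mu)$. They have degree at most $2n$, and the absolute values of their coefficients sum to at most $2(\Gamma q^n)^2$. We can therefore compute a rational $\sigma>0$ of polynomial length such that they keep their signs at all points $\mu=\bar\mu+sd$ with $0\le s\le\sigma$, and such that these points have positive coordinates. At each of these points, $Q_1(\mu)$ is positive and is still the largest quotient.

Take such a point $\mu$ with $s$ rational, and replace its block $\mu_i$ by $\mu_i+to$, where $t\ge0$. The value of $P_\alpha$ becomes
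$$P_\alpha(\mu)+tP^o_\alpha(\mu)=|P^o_\alpha(\mu)|\,\bigl(Q_\alpha(\mu)-t\bigr).$$
So the test says no for $t<Q_1(\mu)$ and yes for $t>Q_1(\mu)$. We know a polynomial bound on the length of the rational number $Q_1(\mu)$. Bisection followed by continued-fraction rounding therefore finds it exactly.

Do this for $2n+1$ values of $s$. Rational interpolation then gives the function $s\mapsto Q_1(\bar\mu+sd)$, whose numerator and denominator have degree at most $n$. If $\mathrm{Res}_1(o,\bar\mu,d)\ne0$, no factor cancels. The numerator in lowest terms is then a constant multiple of $P_D(\bar\mu+sd)$. Dividing its value at $s=1$ by its value at $s=0$ gives $P_D(\bar\mu+d)/P_D(\bar\mu)$.

*Step 4: arbitrary points.* Let $\mu$ be any rational point. Draw a fresh $\xi\in\Omega$, and apply Step 3 to $d=\mu-\bar\mu+r\xi$ for $r=1,\dots,n+1$. By Step 2, $\mathrm{Res}_1(o,\bar\mu,\cdot)$ is a nonzero polynomial. So all these applications succeed, except with the stated probability. We obtain $P_D(\mu+r\xi)/P_D(\bar\mu)$ and interpolate to $r=0$. For a complex point $\mu'+\sqrt{-1}\,\mu''$, we interpolate along the rational line $\mu'+r\mu''$ and substitute $r=\sqrt{-1}$.

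*Step 5: normalization.* Starting from $\bar\mu$, replace the blocks one at a time by unit vectors, keeping the value of $P_D$ nonzero. This is possible because $P_D$ is linear in each block, and Step 4 finds the replacements. At the end, $P_D$ equals $\kappa=D(x(v))\ne0$ for some assignment $v$. We then know $\kappa/P_D(\bar\mu)$, and we divide all later evaluations by this number. ∎

#### 4.1.3 From values of a gain polynomial to MAX CUT

Given a MAX CUT instance, put
$$M=2|E|,\qquad K=8M,\qquad \eta=4\gamma-M.$$
Let $\mathcal E$ list the $M$ positive integers $K^h+K^g$ and $K^h-K^g$, taken over all edges $\{g,h\}$ with $g<h$. Let $L_0$ be their sum, and put $\rho=1-1/(4L_0)$. For a positive integer $\tau$, define
$$F(z)=\prod_{w\in\mathcal E}\Bigl(1-\frac{z^w}{4M}\Bigr)^{4M\tau}=\sum_tF_tz^t.$$
Note that $\sum_t|F_t|\le e^{M\tau}$.

**Lemma 5** *On a no-instance, $|F_t|\le e^{\tau(\eta-3)}$ for all $t$. On a yes-instance, $|F(z_*)|\ge e^{\tau(\eta-2)}$ for some $z_*$ with $|z_*|=\rho$.*

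**Proof.** Let $\psi(z)=-\sum_{w\in\mathcal E}\operatorname{Re}z^w$. For $|\zeta|\le1/2$ we have $\bigl|\ln|1-\zeta|+\operatorname{Re}\zeta\bigr|\le|\zeta|^2$. Hence
$$\bigl|\ln|F(z)|-\tau\psi(z)\bigr|\le\tau/4\qquad(|z|\le1).\tag{4}$$
If $z$ lies on the unit circle and has argument $\phi$, then
$$\psi(z)=-2\sum_{\{g,h\}\in E}\cos(K^g\phi)\cos(K^h\phi).$$
This expression is multilinear in the cosines, so it is at most its maximum over values $\pm1$. That maximum is $4c-M$, where $c$ is the size of a largest cut. On a no-instance, then, $\psi\le\eta-4$ on the circle. Now (4) bounds $|F|$ on the circle, and hence bounds each coefficient.

On a yes-instance, let $b\in\{0,1\}^\nu$ describe a cut with at least $\gamma$ edges. Take $\phi=\pi\sum_hb_hK^{-h}$, where $\pi$ is here the usual constant. Since $K$ is even, $K^g\phi$ is within $\pi/(K-1)$ of $\pi b_g$ modulo $2\pi$. Each of the $M$ terms $\cos(w\phi)$ is thus within $2\pi/(K-1)$ of its value for the cut. The total error is less than 1, so $\psi\ge\eta-1$ at the point of the unit circle with argument $\phi$.

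Let $z_*$ be $\rho$ times that point. This changes $\psi$ by at most $L_0(1-\rho)=1/4$, and (4) gives the claim. ∎

We now fix the remaining parameters. Call the ladder and filler voters *base voters*. There are at most $n_0=(q+1)\nu^2+k$ of them. Choose integers $\beta$ and $\tau$, polynomially bounded in $\nu$, with
$$\beta\ge\ln(W\Gamma),\qquad \tau\ge103\beta+n_0\ln(200qn_0)+3.$$
The probes consist of $4M\tau$ voters of weight $w$ for each $w\in\mathcal E$. Their total weight is $L=4M\tau L_0=\deg F$. This is $2^{O(\nu\log\nu)}$, so $L\le W/(4q)$, as required.

**Lemma 6** *Given the procedure of Lemma 4, the* MAX CUT *instance can be decided in polynomial time with error probability less than $1/10$.*

**Proof.** Draw $\omega$ uniformly from the unit circle. For each ordered pair of distinct ballots $S,S'$, proceed as follows.

Give each probe of weight $w$ the block that has entry 1 at $S$, entry $-\omega^w/(4M)$ at $S'$, and 0 elsewhere. This turns $P_D$ into a multilinear form $\Phi$ in the blocks of the base voters. Put $\delta=[S]-[S']$. The coefficient of $\Phi$ at an assignment $v$ of the base voters is
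$$\sum_{t=0}^LF_t\,\omega^t\,D(x_v-t\delta),\tag{5}$$
where $x_v$ is the nonmanipulators' tally when the base voters follow $v$ and all probes vote $S$. Evaluate $\Phi/\kappa$ at a point whose coordinates are independent and uniform in $\{1,\dots,100n_0\}$.

*Case 1: a no-instance.* By Lemma 5, each coefficient (5) has modulus at most $(L+1)\Gamma e^{\tau(\eta-3)}\le e^{\beta+\tau(\eta-3)}$. For every pair $S,S'$, the value obtained thus has modulus at most
$$\Theta=(100qn_0)^{n_0}\,e^{\beta+\tau(\eta-3)}.$$

*Case 2: a yes-instance.* Take $S,S'$ and $x^*$ from Lemma 3, and define
$$G(z)=\sum_{s=0}^{W/2}D(x^*+s\delta)\,z^s.$$
Let $0\le s\le W/2$. Every entry of $x^*+s\delta-L[S]$ is at least $jW$. So by Lemma 1, some assignment $v$ of the base voters has $x_v=x^*+s\delta$. By Lemma 3, the terms of (5) with $t>s$ vanish. Hence *the coefficient of $z^s$ in $G(z)F(\omega z)$ is a coefficient of $\Phi$.*

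We have $|G(0)|\ge1$, and the absolute values of the coefficients of $G$ sum to at most $e^\beta$. The point $z=z_*/\omega$ is uniform on the circle of radius $\rho$. By Jensen's formula, the nonnegative random variable $\beta-\ln|G(z)|$ has mean at most $\beta$. Markov's inequality and Lemma 5 now give, with probability at least $0.99$,
$$|G(z)F(\omega z)|\ge e^{\tau(\eta-2)-99\beta}.\tag{6}$$

The terms of degree greater than $W/2$ in this product contribute at most
$$\rho^{W/2}e^{\beta+M\tau}\le\exp\bigl(-W/(8L_0)+\beta+M\tau\bigr).$$
This is less than half the right side of (6), because $W/L_0$ grows faster than every polynomial in $\nu$. There are at most $W$ other terms, and $2W\le e^{2\beta}$. Thus $\Phi$ has a coefficient of modulus at least $e^{\tau(\eta-2)-101\beta}$.

Start at the $0/1$ point of that coefficient, and replace its blocks one at a time by the random blocks. At each replacement, the new value has the form $Ur+V$. Here $U$ is the old value, $r$ is one of the new random integers, and $V$ does not depend on $r$. At most one integer $r$ satisfies $|Ur+V|<|U|/2$. So, except with probability $0.01$, the modulus falls by a factor of at most $2^{n_0}$ in total. Since $|\kappa|\le e^\beta$, with probability at least $0.98$ the value obtained has modulus at least
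$$2^{-n_0}e^{\tau(\eta-2)-102\beta}\ge16\,\Theta.$$

Finally, $P_D$ has degree $n$ and at most $q^n$ coefficients, each bounded by $\Gamma$, while $|\ln\Theta|$ is polynomially bounded. To compute every value within $\Theta$, it therefore suffices to use polynomially many bits of the argument of $\omega$ and of each $\omega^w$. Choose a rational threshold between $3\Theta$ and $4\Theta$. Answer yes if some computed value exceeds it in modulus. ∎

**Proposition 1** *Let $f$ be a polynomial-time protocol with a plateau, and suppose that the witness condition holds for a sufficiently large constant $k$. Then* OPTIMAL VOTE *is NP-hard on full instances with the utility functions that the condition supplies. If the assumptions on $u$ and on the sincere ballot in Lemma 4(b) always hold, the same is true of* BENEFICIAL MANIPULATION.

**Proof.** Suppose we know $j$ and the equivalence of ballots for a size $\nu$. Then Lemmas 4 and 6 decide, with bounded error, all MAX CUT instances with at most $\nu$ vertices, after padding with isolated vertices. Repetition makes the error exponentially small.

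This information has only constantly many possible values. Given an instance, choose a polynomially bounded $\nu$ that covers all queries in the standard reduction from finding a large cut to deciding MAX CUT. Run that reduction, with a polynomial time limit, once for each possible value of the information. Accept only if some run produces a cut of the required size. We never accept a no-instance. On a yes-instance, the run with the correct value succeeds with high probability. ∎

#### 4.1.4 The main theorems

To verify the witness condition, we pass from a heavy manipulator to one of weight 1. Suppose that $R'$ is strictly better than $R$ for a manipulator of weight $w$ facing a tally $x$. Then the function
$$t\longmapsto u\cdot f\bigl(x+t[R']+(w-t)[R]\bigr)$$
is larger at $w$ than at 0. Bisect, always keeping an interval on which the function is larger at the right end than at the left end. This finds a $t$ such that it is larger at $t+1$ than at $t$. So for a manipulator of weight 1, $R$ is not optimal against
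$$x+t[R']+(w-1-t)[R].\tag{7}$$

**Theorem 2** *For every polynomial-time protocol with at least three safe winners,* OPTIMAL VOTE *is NP-hard. This holds even for full instances and utility functions with distinct entries.*

**Proof.** Let $a,b,c$ be safe winners. Consider a game with $k-qJ$ players, each of weight $W$, in which an additional weight $JW$ is fixed on each ballot. Group the candidates into three outcomes: $a$, $b$, and all the rest. For large $k$, the players can approximate any vote shares closely, and one player changes each share by at most $1/k$. So each outcome has a profile at which it is certain, and at which it stays certain after any one player deviates.

Suppose that every utility function on the three outcomes has a dominant ballot in this game. Consider the mechanism that casts such a ballot for each reported utility function. Truthful reporting is optimal in this mechanism.

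We claim that if all players but at most one share a favorite outcome, the mechanism chooses it with probability 1. Start at that outcome's profile, and let the exceptional player, if there is one, switch to its dominant ballot. The outcome remains certain. Now let the other players switch one at a time. Each already obtains its unique favorite with certainty, and switching to a dominant ballot cannot hurt it. So the outcome stays certain, which proves the claim.

The mechanism is thus unanimous, and it is not a random dictatorship. This contradicts Theorem 1.

Hence some $u$ has no dominant ballot. That is, for every $R$ there are a ballot $R'$ and a profile of the other players such that
$$u\cdot f(x+W[R'])>u\cdot f(x+W[R]),$$
where $x$ is the tally of that profile together with the fixed weight. These inequalities are strict, so we may perturb $u$ to have distinct entries.

There are only constantly many ways to choose a pair $(R',x)$ for each $R$ and an ordering of the entries of $u$. Each choice gives a system of strict homogeneous linear inequalities in $u$, with coefficients computable in polynomial time. Linear programming finds a feasible system and an integer solution of polynomial length. Then (7) gives the tallies $y^R\in\Sigma_J$. So the witness condition holds, and Proposition 1 applies. ∎

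**Theorem 3** *Let $f$ be a homogeneous polynomial-time protocol with a plateau, and fix a rational utility function $u$. If some ballot is optimal against every full tally, that ballot solves every full instance of* OPTIMAL VOTE *with utility $u$. Otherwise, the problem is NP-hard on those instances.*

**Proof.** The first claim follows by taking expectations. For the second, scale $u$ to integers. For each $R$, fix a full tally $x^R$ against which $R$ is not optimal. Let $k$ be a large common multiple of the numbers $J(|x^R|+1)$.

For a given $R$, put $w=kW/(|x^R|+1)$, which is an integer with $w\ge JW$. By homogeneity, $R$ is not optimal for a manipulator of weight $w$ facing $wx^R$. Then (7) gives a witness in $\Sigma_J$, and Proposition 1 applies. ∎

The next proof uses the observation of Majumdar and Sen [17] that neutrality and monotonicity make sincere voting optimal under uniform beliefs.

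**Theorem 4** *For every neutral, monotone, polynomial-time protocol with 3 candidates and a safe winner,* BENEFICIAL MANIPULATION *is NP-hard.*

**Proof.** By neutrality, all three candidates are safe winners. The proof of Theorem 2 thus gives the witness condition, with $u$ having distinct entries. It remains to check the assumption on the sincere ballot in Lemma 4(b).

Let the free voters vote uniformly at random. The distribution of the nonmanipulators' tally is invariant under renaming the candidates, and it gives positive probability to every tally in $\Sigma_j$. So every ballot gives the same winning probabilities $\lambda_1,\lambda_2,\lambda_3$ to its first, second and third candidates. Monotonicity implies $\lambda_1\ge\lambda_2\ge\lambda_3$.

Suppose $\lambda_i=\lambda_{i+1}$, and swap positions $i$ and $i+1$ of a ballot. At each tally, the raised candidate's probability does not fall and the lowered candidate's probability does not rise. Neither changes on average, so neither changes anywhere on $\Sigma_j$. The third candidate's probability is then unchanged too. Hence the two ballots are equivalent.

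By the rearrangement inequality, the optimal ballots are exactly those obtained from the sincere ballot by permuting positions with equal $\lambda_i$. All of these are equivalent to the sincere ballot, as required. ∎

We now turn to the two goals studied in [4].

**Theorem 5** *Consider the nine protocols of Section 2 with 3 candidates and uniformly random tie-breaking. In the regular cup, let $p$ have the bye. For the constructive goal,* OPTIMAL VOTE *is NP-hard in the eight protocols other than plurality. For the destructive goal, it is NP-hard in the eight protocols other than veto.*

**Proof.** Let the candidates be $p,a,b$. These protocols are homogeneous, have plateaus, and treat $a$ and $b$ symmetrically. By Theorem 3 and (7), it suffices to show that no ballot is optimal against all full tallies for a manipulator of weight 10. By symmetry, it is enough to give one full tally against which all optimal ballots order $a$ and $b$ in the same way.

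*Scoring protocols.* Let $b$ be far behind. Adding one vote of each type makes a tally full without changing score differences.

- In Borda, if $a$ leads $p$ by 15, only $(p,b,a)$ elects $p$. If $p$ leads $a$ by 15, only $(a,b,p)$ defeats $p$.
- In veto, if $a$ leads $p$ by 5, electing $p$ requires ranking $a$ last.
- In plurality, if $p$ leads $a$ by 5, defeating $p$ requires ranking $a$ first.

*STV and plurality with runoff.* Take 200 votes each for $(p,a,b)$ and $(p,b,a)$, 299 for $(a,b,p)$, 304 for $(b,p,a)$, and one for each other ballot. Then $p$ wins exactly when the manipulator ranks $a$ first. If the counts 299 and 304 are exchanged, $p$ loses exactly when the manipulator ranks $b$ first.

*Copeland, maximin and both cups.* Any even pairwise margins can be realized [18], and the tally can be made full as above. Let $a$ tie with $b$, and let $p$ beat $a$ by 100.

- For the constructive goal, let $b$ beat $p$ by 12. Every ballot with $b$ above $a$ makes $b$ the Condorcet winner, whereas $(p,a,b)$ gives $p$ a positive winning probability.
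- For the destructive goal, let $p$ beat $b$ by 6. Ranking $b$ first makes $b$ the Condorcet winner. A ballot with $a$ above $b$ either leaves $p$ the Condorcet winner or creates a cycle in which $p$ has the smallest defeat. Either way, $p$ wins with positive probability. ∎

### 4.2 Easiness results

The following observations complete Theorem 5 and show why Theorem 2 needs its hypotheses. The first is known [12].

**Theorem 6** OPTIMAL VOTE *can be solved in polynomial time in each of these cases.*

1. *The protocol is polynomial-time and the weights are written in unary.*
2. *The protocol is plurality and the goal is constructive, or the protocol is veto and the goal is destructive. Ties are broken uniformly at random, and $m$ is arbitrary.*
3. *The protocol holds a majority vote between two fixed candidates. (It has two safe winners.)*
4. *The protocol elects a unanimous first choice if there is one, and a fixed candidate otherwise. (Every candidate can win, but only one can win safely.)*
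5. *The protocol elects the first choice of a random unit of weight. (Near unanimity, a candidate wins with probability close to 1.)*

**Proof.** In case 1 there are polynomially many tallies, and their distribution can be computed by adding one voter at a time. In case 2, ranking $p$ first in plurality, or last in veto, is optimal against every tally. In cases 3 and 5, a sincere ballot is optimal against every tally. In case 4, the probability that the other voters all rank a given candidate first is a product of known probabilities. These $m$ products determine all expected utilities. ∎

## 5 Conclusions and future research

Three possible winners make a nondictatorial deterministic protocol manipulable. We showed that three *safe* winners make optimal manipulation NP-hard under randomized Turing reductions. This holds for every anonymous polynomial-time protocol, when the other voters have binary weights and the manipulator has independent beliefs about them. So in this setting, the number of candidates at which hardness begins cannot be used to rank the usual protocols, unless the manipulator's goal is restricted.

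The tables give the least number of candidates at which each problem is hard. With two candidates, all nine protocols are majority rule and are easy. Asterisks mark hardness results proved here. The last two columns of the second table use the conventions of Theorem 5.

| Protocol | Constructive | Destructive |
|---|---|---|
| *STV, plurality with runoff* | 3 | 3 |
| *Borda, veto* | 3 | never |
| *Copeland, maximin* | 4 | never |
| *randomized cup* | 7 | left open in [4] |
| *regular cup, plurality* | never | never |

A weighted coalition with complete information [4]

| Protocol | Utility in the input | Constructive | Destructive |
|---|---|---|---|
| *plurality* | 3* | never | 3* |
| *veto* | 3* | 3* | never |
| the other seven | 3* | 3* | 3* |

OPTIMAL VOTE for one voter with independent beliefs

Several questions remain. Our reduction is randomized, and we do not know whether it can be made deterministic. A #P oracle suffices to solve OPTIMAL VOTE, so it is natural to ask whether the problem is #P-hard under the hypothesis of Theorem 2. It would also be useful to prove Theorem 4 without neutrality or monotonicity. Finally, our hard beliefs are carefully constructed, and it remains to determine which protocols stay hard for natural families of beliefs.
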